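# Nested Subspace Approximation in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a single increasing chain of subspaces can fit a point set nearly optimally in every dimension at once, when distances are measured in a non-Euclidean norm. The $k$th member of the chain may have dimension $ck$, and its $L_\tau$ fit must be within a constant factor of that of the best $k$-subspace. A folklore argument achieves $c=4$ in every norm. Our main result concerns the quotients of $\ell_r$, where the threshold value of $c$ jumps at $r=2$: every $c>1$ suffices if $2\le r<\infty$, and no $c<4$ suffices if $1\le r<2$. We also show that $c=1$ is achievable in a Banach space if and only if the space is isomorphic to a Hilbert space.

**Keywords** Subspace approximation · Incremental approximation · Kolmogorov widths · Online bidding

## 1 Introduction

The right dimension for a summary of a data set is rarely known in advance. Principal component analysis does not need to know it, because it produces one ordered basis of which every initial segment is optimal. Other measures of fit lack this property, and the resulting inconsistency between dimensions is a recognized difficulty in robust data analysis [10, 20]. We study how much of the property can be recovered.

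Let $P$ be a finite multiset of points in a real normed space $X$, and let $d(p,F)$ be the distance from a point $p$ to a linear subspace $F$. For $1\le\tau\le\infty$, the fit of $F$ is
$$\mathcal{RD}_\tau(F,P)=\Big(\sum_{p\in P}d(p,F)^\tau\Big)^{1/\tau},$$
read as a maximum when $\tau=\infty$. Let $\mathrm{OPT}_k$ be the infimum of the fit over subspaces of dimension at most $k$. For $\tau=\infty$ this is the Kolmogorov $k$-width of $P$. For $X=\ell_r^d$ and $\tau=r$ it is the error of entrywise $\ell_r$ low-rank approximation [4].

We call a sequence of subspaces $G_1\subseteq G_2\subseteq\cdots$ a *$(c,C)$-chain* for $P$ if
$$\dim G_k\le ck\quad\text{and}\quad \mathcal{RD}_\tau(G_k,P)\le C\cdot\mathrm{OPT}_k\qquad\text{for every }k\ge1 .$$
We refer to $c\ge1$ as the *stretch* and to $C\ge1$ as the *factor*. Our question is this: *how much stretch is needed for a factor that depends neither on the points nor on the dimension?*

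The question is suggested by the work of Shyamalkumar and Varadarajan [17]. Their algorithm builds a nearly optimal $k$-subspace one line at a time, recursing in the orthogonal complement of each line. It thus produces a chain, although only the last member carries a guarantee. They close by asking about other norms. There, the counterpart of the orthogonal complement is the quotient by the line. Starting from $\ell_r$, such a recursion runs through the class $\mathcal Q_r$ of all quotients of the spaces $\ell_r^N$. These are the spaces whose unit ball is a linear image of an $\ell_r$ ball.

We now review what is known, beginning with the Euclidean norm. Here the doubling method of incremental approximation [11] readily gives stretch $1$ with a constant factor. We record this in Sect. 3 and claim no novelty for it.

In an arbitrary finite-dimensional normed space there is a folklore $(4,1)$-chain. Let $G_k$ be the sum of optimal subspaces of dimensions $1,2,4,\dots,2^{\lceil\log_2k\rceil}$. The greedy algorithms of reduced basis theory also produce chains [3, 7], but they are analyzed through decay rates or factors that grow with $k$.

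On the negative side, Ostrovskii [15] (see also [14]) found a compact set in a $2n$-subspace of $\ell_1^{3n}$ whose $n$-width inside that subspace is $\Omega(\sqrt n)$ times its $n$-width in $\ell_1^{3n}$. This is an obstruction to stretch $1$ in $\ell_1$ for $\tau=\infty$. We are not aware of an earlier lower bound for any stretch above $1$, nor of a constant-factor bound with stretch below $4$ in any $\ell_r$ with $r\ne2$.

### 1.1 Results and Techniques

All of our results hold for every $\tau\in[1,\infty]$. The main one determines the threshold stretch of $\mathcal Q_r$ for each finite $r$.

**Theorem 1.1**

(a) *Let $2\le r<\infty$ and $0<\delta\le1$. Every $P$ in every space of $\mathcal Q_r$ has a $(1+\delta,\,O(r/\delta^2))$-chain.*

(b) *Let $1\le r<2$. For every $c<4$ and every $C$, some $P$ in some space of $\mathcal Q_r$ has no $(c,C)$-chain.*

Thus for $r<2$, accepting an arbitrarily large constant factor saves nothing over the folklore construction. The asymmetry between $r<2$ and $r>2$ is present even without quotients.

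**Theorem 1.2** *Let $1\le r<2$. For every $c<(1+\sqrt5)/2$ and every $C$, some $P$ in some $\ell_r^d$ has no $(c,C)$-chain.*

For $r>2$, the slack $\delta$ in Theorem 1.1(a) cannot be removed.

**Theorem 1.3** *Let $X$ be a Banach space. There is a constant $C$ such that every finite $P\subset X$ has a $(1,C)$-chain if and only if $X$ is isomorphic to a Hilbert space.*

The proof has the following quantitative consequence, which is derived in the Appendix.

**Corollary 1.4** *Let $1\le r\le\infty$ and $d\ge3$. The least $C$ such that every $P\subset\ell_r^d$ has a $(1,C)$-chain lies between $\frac14d^{|1/2-1/r|}$ and $8d^{|1/2-1/r|}$.*

We now outline the proof of Theorem 1.1. For part (a), we must move a good subspace $F$ into a larger good subspace $V$. We do so with a linear lifting of the quotient $(V+F)/V$. The lifting may have a large norm, but it is small on a Gaussian vector. It therefore has a small norm modulo a subspace $W$ of low dimension. We add $W$ to the chain, and this is the source of the stretch.

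For part (b), we stack scaled copies of longer and longer initial segments of the rows of one random matrix. Any subspace with a good fit yields an approximation to the stack. We show that, after multiplication by a fixed test matrix, every block of the approximation is close to a *scalar* multiple of a coordinate projection. Gaussian elimination on these scalars turns a chain of stretch $c$ into a $c$-competitive strategy for online bidding. No such strategy exists for $c<4$.

### 1.2 Discussion of Related Work

Our question has a well-studied analogue in clustering. Mettu and Plaxton [13] found one ordering of centers that is within a constant factor of optimal for the metric $k$-median problem for every $k$. Lin et al. [11] developed the doubling framework that our Lemma 3.3 adapts. Arutyunova and Röglin [2] determined the exact cost of nesting for several clustering objectives.

Chrobak et al. [5] showed, by a reduction from online bidding, that stretch $4$ is necessary and sufficient to match the optimal $k$-median cost *exactly*. We take the bidding problem and its lower bound from them. For metric medians, allowing a constant factor lowers the stretch from $4$ to $1$. Theorem 1.1(b) shows that for subspaces it need not lower the stretch at all.

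Our tools come from the local theory of Banach spaces. The idea that random quotients of $\ell_1^n$ admit few bounded operators, apart from perturbations of scalars, is due to Gluskin [8] and Szarek [19]. Lemma 4.1 is a version of it in which the approximating points need not depend linearly on the data. The upper bound uses an estimate of Pajor and Tomczak-Jaegermann [16]. Theorem 1.3 is a reduction to the complemented subspace theorem of Lindenstrauss and Tzafriri [12], and Corollary 1.4 uses Sobczyk's badly complemented subspace [18].

**Organization of the Paper** Section 2 collects the tools. Section 3 proves Theorem 1.1(a). Section 4 proves Theorems 1.1(b) and 1.2, and Sect. 5 proves Theorem 1.3.

## 2 Preliminaries

We write $|\cdot|$ for a Euclidean norm. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We use two standard facts about Gaussians (see [6]).

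- A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $t$ with probability at most $e^{-t^2/2\lambda^2}$.
- An $s\times n$ matrix with $s\le n$ and independent $N(0,1/n)$ entries has operator norm above $3$ with probability at most $e^{-n/2}$.

The first lemma is the only way in which $\tau$ enters our lower bounds.

**Lemma 2.1** *Suppose that some subspace of dimension at most $k$ is within distance $a$ of every point of $P$. Then in any $(c,C)$-chain, the average of $d(p,G_k)$ over $p\in P$ is at most $Ca$.*

*Proof* The average is at most $|P|^{-1/\tau}\mathcal{RD}_\tau(G_k,P)$, and $\mathrm{OPT}_k\le|P|^{1/\tau}a$. □

**Lemma 2.2** *Fix $1\le r<2$ and $0<\eta<1$. Let $\mathcal Z_n$ be the set of $n\times n$ matrices whose columns have $\ell_r$ norm at most $1$. There is a subset of $\mathcal Z_n$ of size $e^{O(n\log n)}$ such that every member of $\mathcal Z_n$ is, column by column, within Euclidean distance $\eta$ of a member of the subset.*

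*Proof* Define $\theta$ by $\theta^{2-r}=\eta^2$, and round every entry toward zero to a multiple of $\theta$. The squared error in a column $x$ is at most $\sum_i\min(|x_i|,\theta)^2\le\theta^{2-r}$. A rounded column has at most $\theta^{-r}$ nonzero entries, each with at most $2/\theta$ possible values. □

The next lemma is the main estimate of [16]. It is stated there as a bound on the adjoint of $R$ on a subspace of codimension less than $m$, and $W$ is the annihilator of that subspace.

**Lemma 2.3** (Pajor and Tomczak-Jaegermann) *There is an absolute constant $c_0\ge1$ with the following property. Let $R$ be a linear map from a Euclidean space $Z$ into a normed space $X$, both finite-dimensional, and let $g$ be a standard Gaussian vector in $Z$. For each integer $m\ge1$ there is a subspace $W\subseteq X$ with $\dim W<m$ such that*
$$d(Rz,W)\le c_0\,m^{-1/2}\big(\mathbb E\|Rg\|^2\big)^{1/2}|z|\qquad\text{for all }z\in Z .$$

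The last lemma is the lower bound for online bidding [5]. We include a proof for completeness.

**Lemma 2.4** *For every $c<4$ there is an integer $L$ for which no sets $I_1\subseteq\cdots\subseteq I_L\subseteq\{1,\dots,L\}$ satisfy*
$$I_j\cap[j,L]\ne\emptyset\quad\text{and}\quad\sum_{i\in I_j}i\le cj\qquad\text{for all }j .$$

*Proof* Given such sets, put $t_0=0$, and put $t_{h+1}=\max I_{t_h+1}$ as long as $t_h<L$. The sequence increases strictly and ends at some $t_s=L$. Since $I_{t_h+1}$ contains $t_1,\dots,t_{h+1}$, we have $t_1+\dots+t_{h+1}\le c(t_h+1)$.

The numbers $u_h=t_1+\dots+t_h-c$ therefore satisfy $u_{h+1}\le c(u_h-u_{h-1})$, and they are positive for $h\ge3$. For $h\ge4$ the ratios $\rho_h=u_h/u_{h-1}$ exceed $1$, and
$$\rho_{h+1}\le c(1-1/\rho_h)\le(c/4)\rho_h .$$
If $s\ge5$, it follows that $1<\rho_s\le c(c/4)^{s-5}$. So $s$ is bounded in terms of $c$. Since $t_{h+1}\le c(t_h+1)$, so is $L$. □

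## 3 Chains with Stretch Close to One

The *type 2 constant* of $X$ is the least $T$ such that $\mathbb E\|\sum g_ix_i\|^2\le T^2\sum\|x_i\|^2$ for all finite families $x_i\in X$, where the $g_i$ are independent standard Gaussians. It does not increase on passing to a quotient, and it is at most $\sqrt r$ for $\ell_r^N$ with $r\ge2$. Theorem 1.1(a) is therefore a special case of the following.

**Theorem 3.1** *Let $X$ be a finite-dimensional normed space with type 2 constant $T$, and let $0<\delta\le1$. Every $P\subset X$ has a $(1+\delta,\,O(T^2/\delta^2))$-chain.*

The proof has two parts. Lemma 3.2 treats a pair of subspaces, and Lemma 3.3 assembles such steps into a chain.

### 3.1 Two Subspaces

**Lemma 3.2** *Let $V$ and $F$ be subspaces of $X$ with $\dim F\le\kappa$. Let $m\ge1$ be an integer, and let $\mu\ge c_0T\sqrt{\kappa/m}$. There are subspaces $F'\subseteq V$ and $W\subseteq X$, with $\dim F'\le\kappa$ and $\dim W<m$, such that*
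$$d(p,F'+W)\le(1+\mu)\,d(p,F)+\mu\,d(p,V)\qquad\text{for all }p\in X.\tag{1}$$

*Proof* Let $q$ be the quotient map from $V+F$ onto $Z=(V+F)/V$. We may assume $Z\ne0$, since otherwise $F'=F$ works.

Apply John's theorem [9] to the smallest ellipsoid containing the unit ball of $Z$. It gives a Euclidean norm with $|z|\le\|z\|$, vectors $z_1,\dots,z_N$ with $|z_i|=\|z_i\|=1$, and weights $\lambda_i>0$ such that
$$z=\sum_i\lambda_i\langle z,z_i\rangle z_i\quad\text{for all }z,\qquad\sum_i\lambda_i=\dim Z\le\kappa .$$
Choose $y_i\in V+F$ with $qy_i=z_i$ and $\|y_i\|=1$. Define $Rz=\sum_i\lambda_i\langle z,z_i\rangle y_i$, so that $qR$ is the identity of $Z$.

The map $z\mapsto(\sqrt{\lambda_i}\langle z,z_i\rangle)_i$ is a Euclidean isometry into $\mathbb R^N$. The image of a standard Gaussian vector $g\in Z$ is thus distributed as an orthogonal projection of $(g_1,\dots,g_N)$. The complementary component is independent and centered, so Jensen's inequality gives
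$$\mathbb E\|Rg\|^2\le\mathbb E\Big\|\sum_i\sqrt{\lambda_i}\,g_iy_i\Big\|^2\le T^2\kappa .$$
By Lemma 2.3, there is a subspace $W$ with $\dim W<m$ and $d(Rz,W)\le\mu|z|\le\mu\|z\|$ for all $z$.

Let $F'=\{f-Rqf:f\in F\}$. This subspace lies in $\ker q=V$. Given $p$, let $f\in F$ be nearest to $p$. Then $\|qf\|=d(f,V)\le d(p,F)+d(p,V)$, and
$$d(p,F'+W)\le\|p-f\|+d(Rqf,W)\le d(p,F)+\mu\|qf\| .$$
This proves (1). □

### 3.2 All Dimensions

**Lemma 3.3** *Let $\kappa_0\le\dots\le\kappa_s$. Let $F_0,\dots,F_s$ be subspaces with $\dim F_i\le\kappa_i$ and with fits $a_0\ge\dots\ge a_s=0$. Let $\mu\ge1$ and $m_0,\dots,m_s\ge0$. Suppose that for every $i$ and every subspace $V$, inequality (1) holds for $F=F_i$, some $F'\subseteq V$ of dimension at most $\kappa_i$, and some $W$ of dimension at most $m_i$. Then there are subspaces $H_0\subseteq\dots\subseteq H_s$ with*
$$\dim H_i\le\kappa_i+m_0+\dots+m_i,\qquad\mathcal{RD}_\tau(H_i,P)\le4\mu(1+\mu)a_i .$$

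*Proof* Let $i_1=0$. While $a_{i_j}>0$, let $i_{j+1}$ be the least index whose fit is at most $a_{i_j}/(2\mu)$. The process ends at an index $i_t$ with $a_{i_t}=0$.

Put $V_t=F_{i_t}$. For $j=t-1,\dots,1$, apply the hypothesis to $F_{i_j}$ and $V_{j+1}$ to obtain $F'_j$ and $W_j$, and put $V_j=F'_j+W_j$. By (1), Minkowski's inequality and downward induction,
$$\mathcal{RD}_\tau(V_j,P)\le(1+\mu)a_{i_j}+\mu\cdot2(1+\mu)a_{i_{j+1}}\le2(1+\mu)a_{i_j}.$$

The subspaces $U_j=V_j+W_1+\dots+W_{j-1}$ increase with $j$, because $F'_j\subseteq V_{j+1}$. Let $H_i=U_j$, where $j$ is the largest index with $i_j\le i$. The dimension bound is immediate. The bound on the fit holds because $a_{i_j}\le2\mu a_i$. □

*Proof of Theorem 3.1* Put $\gamma=\delta/3$ and $\kappa_i=(1+\gamma)^i$. Let $F_i$ be optimal among subspaces of dimension at most $\kappa_i$, and take $s$ with $\kappa_s\ge\dim X$. Apply Lemma 3.2 with $m=\lceil\gamma^2\kappa_i\rceil$. It verifies the hypothesis of Lemma 3.3 with $\mu=c_0T/\gamma$ and $m_i=\gamma^2\kappa_i$.

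For $k\le\dim X$, let $i$ be least with $\kappa_i\ge k$, and set $G_k=H_i$. For larger $k$, set $G_k=X$. We have $a_i\le\mathrm{OPT}_k$, so the factor is at most $4\mu(1+\mu)=O(T^2/\delta^2)$. Summing the geometric series gives
$$\dim G_k\le(1+\gamma+\gamma^2)\kappa_i\le(1+\gamma+\gamma^2)(1+\gamma)k\le(1+\delta)k .\qquad\square$$

**Remark 3.4** In a Euclidean space, (1) holds with $\mu=1$, $W=0$, and $F'$ the orthogonal projection of $F$ onto $V$. Lemma 3.3 with $\kappa_i=i+1$ then gives a $(1,8)$-chain. We have not optimized this constant.

## 4 Lower Bounds on the Stretch

Throughout this section, $1\le r<2$ is fixed.

### 4.1 A Matrix That Sees Only Traces

**Lemma 4.1** *Let $0<\varepsilon<1$. For every sufficiently large $k$, there are an integer $n$ and a $k\times n$ matrix $\Gamma$ such that*
$$\Big\|\Gamma Z\Gamma^{\top}-\frac{\operatorname{tr}Z}{n}I_k\Big\|_*\le\varepsilon k\qquad\text{for all }Z\in\mathcal Z_n .$$

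*Proof* Let $\nu=\lceil288/\varepsilon^2\rceil$ and $n=\nu k$, and give $\Gamma$ independent $N(0,1/n)$ entries. Write $\Phi_Z(\Gamma)$ for the left-hand side.

First fix $Z\in\mathcal Z_n$, and note that $\|Z\|_F\le\sqrt n$. Every entry of the matrix inside the norm has mean zero and variance at most $2\|Z\|_F^2/n^2\le2/n$. Hence
$$\mathbb E\,\Phi_Z\le\sqrt k\cdot\sqrt{2k^2/n}\le\varepsilon k/12 .$$

If $\Gamma$ and $\Gamma'$ have operator norm at most $3$, the inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ gives
$$|\Phi_Z(\Gamma)-\Phi_Z(\Gamma')|\le\|\Gamma-\Gamma'\|_F\big(\|Z\Gamma^\top\|_F+\|\Gamma'Z\|_F\big)\le6\sqrt n\,\|\Gamma-\Gamma'\|_F .$$
Extend $\Phi_Z$ from this set of matrices to all matrices, keeping the Lipschitz constant. The extension is a $6$-Lipschitz function of the standard Gaussian matrix $\sqrt n\,\Gamma$. By Markov's inequality it exceeds $\varepsilon k/3$ with probability at most $1/4+e^{-n/2}<1/2$, so its median is at most $\varepsilon k/3$. Therefore
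$$\Pr\big(\|\Gamma\|_{\rm op}\le3\text{ and }\Phi_Z>2\varepsilon k/3\big)\le e^{-\varepsilon^2k^2/648}.$$

Now apply Lemma 2.2 with $\eta=\varepsilon/(30\sqrt\nu)$. The resulting net has $e^{O(k\log k)}$ members. So for large $k$ there is a $\Gamma$ with $\|\Gamma\|_{\rm op}\le3$ and $\Phi_{Z_0}\le2\varepsilon k/3$ for every $Z_0$ in the net.

Any $Z\in\mathcal Z_n$ has a net point $Z_0$ with $\|Z-Z_0\|_F\le\eta\sqrt n$ and $|\operatorname{tr}(Z-Z_0)|\le\eta n$. Then
$$\Phi_Z\le\Phi_{Z_0}+9\eta\sqrt{nk}+\eta k\le\varepsilon k .\qquad\square$$

### 4.2 Proof of Theorem 1.1(b)

Suppose that for some $c<4$ and some $C$, every point set in every space of $\mathcal Q_r$ has a $(c,C)$-chain. Take $L$ from Lemma 2.4. Put $\Lambda=8LC$ and $w_i=\Lambda^{-i}$. These quantities stay fixed throughout the proof.

**The instance.** Given $\varepsilon$, take $\Gamma$ from Lemma 4.1 with $k=Lm$ for a large integer $m$. For $1\le i\le L$, let $\Pi_i:\mathbb R^{Lm}\to\mathbb R^{im}$ keep the first $im$ coordinates, and put $T_i=\Pi_i\Gamma$. Let $X_i$ be the range of $T_i$ with the quotient norm
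$$\|y\|=\min\{\|x\|_r:T_ix=y\}.$$
Let $X$ be the $\ell_r$-sum of $X_1,\dots,X_L$. It is a quotient of $\ell_r^{nL}$, so it belongs to $\mathcal Q_r$. The points are
$$p_a=(w_1T_1e_a,\dots,w_LT_Le_a),\qquad1\le a\le n,$$
where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

Consider the subspace
$$F_j=\{(w_1T_1x,\dots,w_jT_jx,0,\dots,0):x\in\mathbb R^n\}.$$
It has dimension at most $jm$, because $T_jx$ determines $T_ix$ for $i<j$. Every $p_a$ is within distance $\sum_{i>j}w_i\le2w_{j+1}$ of it.

**The scalars.** Let $G_1\subseteq G_2\subseteq\cdots$ be a $(c,C)$-chain for these points. By Lemma 2.1 and Markov's inequality, at least half of the indices $a$ satisfy
$$d(p_a,G_{jm})\le4LCw_{j+1}=w_j/2\qquad\text{for all }1\le j\le L .$$
Call these indices *good*.

Let $Y_j$ be the matrix whose $a$th column is a point of $G_{jm}$ nearest to $p_a$ if $a$ is good, and is zero otherwise. By the definition of the norm, the $i$th block of a good column equals $w_iT_i(e_a+u)$ for some $u$ with $\|u\|_r\le w_j/(2w_i)$. So the $i$th block of $Y_j$ is $w_iT_iZ_{ij}$, where $Z_{ij}$ has the vectors $e_a+u$ in its good columns and zeros elsewhere.

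All columns of $Z_{ij}$ have $\ell_r$ norm at most $\beta=1+\Lambda^L$. The good diagonal entries of $Z_{jj}$ are at least $1/2$. Hence the numbers $z_{ij}=\operatorname{tr}(Z_{ij})/n$ satisfy
$$|z_{ij}|\le\beta,\qquad z_{jj}\ge1/4 .$$

Carry out this construction for a sequence of values $\varepsilon\to0$, and pass to a subsequence along which every $z_{ij}$ converges to a limit $z^*_{ij}$. Let $A_{l,j}$ be the matrix $(z^*_{ih})$ with rows $l\le i\le L$ and columns $1\le h\le j$.

**Claim** For every $j$, we have $\sum_{l=1}^L\operatorname{rank}A_{l,j}\le cj$.

Assuming the claim, let $I_j$ be the set of indices $i$ such that row $i$ of $A_{1,j}$ is not in the span of the rows below it. These sets have three properties.

1. We have $I_j\subseteq I_{j+1}$, because a linear relation among rows survives the deletion of a column.
2. We have $\operatorname{rank}A_{l,j}=|I_j\cap[l,L]|$. Summing over $l$ and using the claim gives $\sum_{i\in I_j}i\le cj$.
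3. The set $I_j$ meets $[j,L]$, because $z^*_{jj}\ne0$ forces $A_{j,j}\neq0$.

This contradicts Lemma 2.4, and so only the claim remains.

*Proof of the Claim* All columns of $[Y_1\ \cdots\ Y_j]$ lie in $G_{jm}$, since the chain is increasing. Divide the $i$th block row by $w_i$, and multiply each $Y_h$ on the right by $\Gamma^\top$. The resulting block matrix
$$N=\big(\Pi_i\Gamma Z_{ih}\Gamma^\top\big)_{i\le L,\;h\le j}$$
has rank at most $cjm$. Compare it with $N^*=(z^*_{ih}\Pi_i)_{i\le L,\,h\le j}$. By Lemma 4.1, along our subsequence,
$$\|N-N^*\|_*\le\sum_{i,h}\big(\beta\varepsilon+|z_{ih}-z^*_{ih}|\big)Lm=o(m).$$

A coordinate with index in $((l-1)m,\,lm]$ is kept by $\Pi_i$ exactly when $i\ge l$. So, after permuting rows and columns, $N^*$ is the direct sum of $m$ copies of each of $A_{1,j},\dots,A_{L,j}$. It has $m\sum_l\operatorname{rank}A_{l,j}$ nonzero singular values. All of them are at least some $\sigma>0$ that does not depend on $\varepsilon$ or $m$.

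The nuclear distance from $N^*$ to a matrix of rank $\rho$ is at least the sum of the singular values of $N^*$ after the $\rho$ largest. Hence
$$\sigma\Big(m\sum_l\operatorname{rank}A_{l,j}-cjm\Big)\le o(m),$$
and the claim follows. □

### 4.3 The Spaces $\ell_r^d$

Without quotients we use only two dimensions of the chain. The following lemma takes the place of Lemma 4.1.

**Lemma 4.2** *Fix $\beta\ge1$ and $0<\delta<1$. For all large $n$ and all $1\le k<n$, there is a $k\times n$ matrix $Q$ of rank $k$ with the following property. If an $n\times n$ matrix $S$ satisfies $\sum_a\|Se_a\|_r\le\beta n$, then at least one of the subspaces*
$$\ker Q\cap\ker S\qquad\text{and}\qquad(\ker Q)^\perp\cap\ker(I-S^\top)$$
*has dimension less than $\delta n$.*

*Proof* Put $s_1=k$ and $s_2=n-k$. For $i=1,2$, let $\Gamma_i$ be an $s_i\times n$ matrix with independent $N(0,1/n)$ entries. Both kernels are uniformly distributed, so we may couple the two matrices to have $\ker\Gamma_2=(\ker\Gamma_1)^\perp$. We show that $Q=\Gamma_1$ works with positive probability. Let $b=\lfloor\delta n/10\rfloor$, and let $\eta\le1/4$ be a small constant to be chosen in terms of $\delta$.

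*Step 1: Discretization.* Fewer than $\delta n/10$ columns of $S$ have $\ell_r$ norm above $10\beta/\delta$. Set them aside, and round the others by a scaled form of Lemma 2.2, with Frobenius error at most $\eta^2\sqrt{\delta n/10}$. The rounding error has at most $\delta n/10$ singular values above $\eta^2$. Thus
$$S=S_0+S_1+S_2,\qquad\|S_1\|_{\rm op}\le\eta^2,\qquad\operatorname{rank}S_2\le\delta n/5,$$
where $S_0$ belongs to a fixed family of $e^{O(n\log n)}$ matrices.

Let $H_1$ be the span of the right singular vectors of $S_0$ with singular value at most $\eta$, and let $H_2=H_1^\perp$. For each $S_0$, fix an index $i$ with $\dim H_i\le s_i$.

*Step 2: A violation forces small singular values.* Suppose that both subspaces in the statement have dimension at least $\delta n$. Intersect them with $\ker S_2$ and $\ker S_2^\top$, respectively. This gives subspaces $N_1\subseteq\ker\Gamma_1$ and $N_2\subseteq\ker\Gamma_2$, each of dimension at least $8b$.

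A unit vector $x\in N_1$ has $|S_0x|\le\eta^2$, so it is within distance $\eta$ of $H_1$. For unit vectors $x\in N_2$ and $h\in H_1$, we have
$$|\langle x,h\rangle|=|\langle x,(S_0+S_1)h\rangle|\le2\eta ,$$
so $x$ is within distance $2\eta$ of $H_2$.

Now project $N_i$ orthogonally into $H_i$. If $\|\Gamma_i\|_{\rm op}\le3$, we obtain a subspace of $H_i$ of dimension at least $8b$ on which $|\Gamma_iy|\le12\eta|y|$.

*Step 3: The union bound.* For each $S_0$ with $\dim H_i\ge8b$, fix a subspace $H'$ of codimension $4b$ in $H_i$. Let $D$ be the Gram determinant of $\Gamma_i$ restricted to $H'$. In the situation of Step 2, this restriction has $4b$ singular values that are at most $12\eta$, and the rest are at most $3$. Hence $D\le(12\eta)^{8b}9^n$.

On the other hand, $D$ is distributed as a product of at most $n$ independent variables $\chi_j^2/n$, each with $j>4b$ degrees of freedom. These satisfy
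$$\mathbb E(\chi^2_j)^{-b}=\frac1{(j-2)(j-4)\cdots(j-2b)}\le(2b)^{-b}.$$
Markov's inequality for $D^{-b}$ gives
$$\Pr\big(D\le(12\eta)^{8b}9^n\big)\le\Big[(12\eta)^{8b}\Big(\frac{9n}{2b}\Big)^n\Big]^b\le e^{-nb},$$
provided $\eta$ is small enough in terms of $\delta$. The total failure probability is at most $e^{O(n\log n)-nb}+2e^{-n/2}$, which tends to zero. □

*Proof of Theorem 1.2* Put $\varphi=(1+\sqrt5)/2$ and $\delta=(\varphi-c)/2$. For large $n$, let $k=\lfloor n/\varphi\rfloor$, and take $Q$ from Lemma 4.2 with $\beta=C+1$. For $t>0$, consider the $n$ points $(tQe_a,e_a)\in\ell_r^{k+n}$. They are at distance $1$ from the $k$-subspace $\mathbb R^k\times\{0\}$, and $\mathrm{OPT}_n=0$.

Suppose that a $(c,C)$-chain exists for every $t$. By Lemma 2.1, the points of $G_k$ nearest to ours are the columns of a matrix with blocks $tQ+E_t$ and $S_t$, where
$$\sum_a\|E_te_a\|_r\le Cn,\qquad\sum_a\|S_te_a\|_r\le\beta n .$$
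The subspace $G_n$ contains these columns as well as the points themselves.

Divide the upper block by $t$, and let $t\to\infty$ along a sequence for which $S_t$ converges to some $S$. Rank does not increase in the limit, so
$$\operatorname{rank}\begin{pmatrix}Q\\S\end{pmatrix}\le ck,\qquad n+\operatorname{rank}\big(Q(I-S)\big)=\operatorname{rank}\begin{pmatrix}Q&Q\\S&I\end{pmatrix}\le cn .$$
The two subspaces of Lemma 4.2 therefore have dimensions at least $n-ck$ and $n+k-cn$, respectively. Since $1+1/\varphi=\varphi$, both numbers are at least $\delta n$ for large $n$. This is a contradiction. □

## 5 Chains Without Stretch

Theorem 1.3 rests on the fact that chains of stretch $1$ produce bounded projections.

**Lemma 5.1** *Suppose that every finite $P\subset X$ has a $(1,C)$-chain. Let $A\subset X$ have dimension $k\ge1$. Let $B\subset E$ be finite-dimensional subspaces of $X/A$ with $\dim E-\dim B=k$. Then there is a projection from $E$ onto $B$ of norm at most $C$.*

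*Proof* We first prove the bound on average. Let $\Xi$ be a finite multiset of unit vectors that spans $E$. Choose a linear lifting $\sigma:E\to X$ of the quotient map, and a linear map $u:E\to A$ with kernel $B$. For $t>0$, put $J_t=\sigma+tu$ and $P=J_t\Xi$. Each $J_t$ is again a lifting, so $\|J_tx\|\ge\|x\|$ for all $x\in E$.

Let $N=\dim E$. Since $\mathrm{OPT}_N=0$, a $(1,C)$-chain for $P$ has $G_N=J_tE$. Hence $G_k\subseteq J_tD_t$ for some $k$-subspace $D_t\subseteq E$. Every point of $P$ is at distance $1$ from $A$. By Lemma 2.1, there are vectors $y_t(x)\in x+D_t$ for which $\|J_ty_t(x)\|$ has average at most $C$ over $x\in\Xi$.

It follows that $\|y_t(x)\|$ has average at most $C$, and that $t\,u(y_t(x))$ stays bounded as $t\to\infty$. Along a subsequence, $D_t$ converges to a $k$-subspace $D$, and each $y_t(x)$ converges to a vector $y(x)\in B\cap(x+D)$.

Since $\Xi$ spans $E$, we get $E=B+D$. The sum is direct by a count of dimensions. So $y(x)=\Pi x$, where $\Pi$ is the projection onto $B$ along $D$, and $\|\Pi x\|$ has average at most $C$ over $\Xi$.

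To pass from averages to norms, let $\mathcal N$ be a finite $\eta$-net of the unit sphere of $E$, with $0<\eta<1$. Suppose that every projection $\Pi$ onto $B$ has $\max_{x\in\mathcal N}\|\Pi x\|\ge C+\eta$. These projections form a convex set, and each $\|\Pi x\|$ is convex in $\Pi$. The separation theorem in $\mathbb R^{\mathcal N}$ then gives probability weights $\omega_x$ with $\sum_x\omega_x\|\Pi x\|\ge C+\eta$ for every $\Pi$.

Choose positive rational probability weights $\omega'_x\ge\theta\omega_x$, where $C/(C+\eta)<\theta<1$. They define a spanning multiset $\Xi$ on which every projection has average above $C$. This contradicts the first part of the proof.

Hence some projection has norm at most $(C+\eta)/(1-\eta)$. Letting $\eta\to0$ and using compactness completes the proof. □

*Proof of Theorem 1.3* Suppose that $X$ has an equivalent Hilbert norm. For that norm, optimal subspaces can be taken inside the span of $P$, and Remark 3.4 gives a $(1,8)$-chain. Returning to the given norm changes the factor by a constant.

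For the converse, we may assume that $X$ is infinite-dimensional. Let $B\subsetneq E$ be finite-dimensional subspaces of $X$. Choose finitely many functionals $f$ of norm $1$ such that $\max_f|f(x)|\ge\|x\|/2$ on $E$. Let $A$ be a subspace of their common kernel with dimension $\dim E-\dim B$. The quotient map onto $X/A$ shrinks norms on $E$ by a factor of at most $2$. So Lemma 5.1 yields a projection from $E$ onto $B$ of norm at most $2C$.

Bounded closed subsets of $B$ are compact. Taking a pointwise limit along a subnet of the finite-dimensional subspaces $E\supset B$, we obtain a projection from $X$ onto $B$ of norm at most $2C$.

A Banach space whose finite-dimensional subspaces are the ranges of uniformly bounded projections is isomorphic to a Hilbert space. This is the theorem of Lindenstrauss and Tzafriri [12]; see also [1, Sect. 12.4]. □

## 6 Conclusion

For the quotients of $\ell_r$, the threshold stretch for a constant factor is $4$ when $1\le r<2$ and is $1$ when $2\le r<\infty$. In the second range, the threshold is attained only at $r=2$. Our upper bound is an existence result, and we have not addressed running times.

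Two thresholds remain undetermined. For the spaces $\ell_r^d$ themselves with $r<2$, we have shown only that the threshold lies between $(1+\sqrt5)/2$ and $4$. For $\ell_\infty^d$, whose type 2 constant is $O(\sqrt{\log d})$, Theorem 3.1 gives stretch $1+\delta$ with factor $O(\delta^{-2}\log d)$. We do not know whether this dependence on $d$ can be removed.

## Appendix: Proof of Corollary 1.4

Put $\alpha=|1/2-1/r|$. The $\ell_r$ and $\ell_2$ norms on $\mathbb R^d$ agree up to a factor $d^\alpha$, so the upper bound follows from Remark 3.4.

For the lower bound, let $n$ be the largest power of $2$ with $3n/2\le d$. Then $n\ge2$ and $n>d/3$. Let $H$ be the normalized Sylvester–Hadamard matrix of order $n$. It is symmetric and orthogonal, has trace zero, and has entries $\pm n^{-1/2}$. Following Sobczyk [18], let $B=\{x:Hx=x\}$, a subspace of dimension $n/2$.

Every projection $\Pi$ from $\ell_r^n$ onto $B$ satisfies $H\Pi=\Pi$. Hence
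$$\frac n2=\operatorname{tr}(H\Pi)=\sum_a\langle He_a,\Pi e_a\rangle=\sum_a\langle e_a,\Pi He_a\rangle .$$
By Hölder's inequality, the first sum is at most $n\cdot n^{1/2-1/r}\|\Pi\|$, and the second is at most $n\cdot n^{1/r-1/2}\|\Pi\|$. Therefore $\|\Pi\|\ge n^\alpha/2$.

Now apply Lemma 5.1 in $\ell_r^d$, with $E$ spanned by $n$ coordinate vectors and $A$ spanned by $n/2$ others. It gives $C\ge(d/3)^\alpha/2\ge d^\alpha/4$. □

## References

1. Albiac, F., Kalton, N.J.: Topics in Banach Space Theory. Springer, New York (2006)
2. Arutyunova, A., Röglin, H.: The price of hierarchical clustering. arXiv:2205.01417
3. Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., Wojtaszczyk, P.: Convergence rates for greedy algorithms in reduced basis methods. SIAM J. Math. Anal. **43**, 1457–1472 (2011)
4. Chierichetti, F., Gollapudi, S., Kumar, R., Lattanzi, S., Panigrahy, R., Woodruff, D.P.: Algorithms for $\ell_p$ low rank approximation. arXiv:1705.06730
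5. Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Incremental medians via online bidding. Algorithmica **50**, 455–478 (2008)
6. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
7. DeVore, R., Petrova, G., Wojtaszczyk, P.: Greedy algorithms for reduced bases in Banach spaces. Constr. Approx. **37**, 455–466 (2013)
8. Gluskin, E.D.: Diameter of the Minkowski compactum is approximately equal to $n$. Funct. Anal. Appl. **15**, 57–58 (1981)
9. John, F.: Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, pp. 187–204. Interscience, New York (1948)
10. Lerman, G., Maunu, T.: An overview of robust subspace recovery. arXiv:1803.01013
11. Lin, G., Nagarajan, C., Rajaraman, R., Williamson, D.P.: A general approach for incremental approximation and hierarchical clustering. SIAM J. Comput. **39**, 3633–3669 (2010)
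12. Lindenstrauss, J., Tzafriri, L.: On the complemented subspaces problem. Israel J. Math. **9**, 263–269 (1971)
13. Mettu, R.R., Plaxton, C.G.: The online median problem. SIAM J. Comput. **32**, 816–832 (2003)
14. Oikhberg, T., Ostrovskii, M.I.: Dependence of Kolmogorov widths on the ambient space. arXiv:1205.0095
15. Ostrovskii, M.I.: Asymptotic properties of Kolmogorov widths. Bull. Aust. Math. Soc. **82** (2010)
16. Pajor, A., Tomczak-Jaegermann, N.: Subspaces of small codimension of finite-dimensional Banach spaces. Proc. Am. Math. Soc. **97**, 637–642 (1986)
17. Shyamalkumar, N.D., Varadarajan, K.: Efficient subspace approximation algorithms. Discrete Comput. Geom. **47**, 44–63 (2012)
18. Sobczyk, A.: Projections in Minkowski and Banach spaces. Duke Math. J. **8**, 78–106 (1941)
19. Szarek, S.J.: On the existence and uniqueness of complex structure and spaces with "few" operators. Trans. Am. Math. Soc. **293**, 339–353 (1986)
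20. Szwagier, T., Pennec, X.: Nested subspace learning with flags. arXiv:2502.06022
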